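\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assume}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\e{\epsilon}

\title{Dynamic Cournot-Nash Equilibria with Non-Separable Local Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that dynamic Cournot-Nash equilibria exist in discrete-time games with local congestion, where the cost of a player depends on the density of the population at each action she takes. This dependence may be non-separable and may vary with her type. No potential and no Lasry-Lions monotonicity is assumed, action spaces are Polish, and unbounded costs and capacity constraints are allowed. The result extends the existence theorem of Backhoff-Veraguas and Zhang for bounded, weakly continuous costs.

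Two counterexamples show its limits: equilibria can fail to exist if some types are indifferent to congestion, or if congestion is measured on paths rather than date by date. We also give a contraction criterion that does not involve the horizon, and obtain equilibria in a price impact model for every positive transaction cost.
\end{abstract}

\maketitle

\section{Introduction}

A dynamic Cournot-Nash game is played by a continuum of agents over finitely many dates. Each agent learns her type $x=(x_1,\dots,x_N)$ one coordinate at a time, and chooses actions $y=(y_1,\dots,y_N)$ using only what she has learned so far. Her cost depends on $x$, on $y$, and on the behaviour of the population. An equilibrium is a joint law $\pi$ of types and actions which is a best response to itself. The notion is due to Acciaio, Backhoff-Veraguas and Jia \cite{ABJ}.

Backhoff-Veraguas and Zhang \cite[Theorem 2.1]{BZ} proved that equilibria exist without any potential structure. Their cost is bounded and depends continuously on the law $\nu$ of the actions for the weak topology, and their hypotheses force the action space to be compact. Weak continuity excludes one of the basic examples of the theory, local congestion, in which a player pays for the \emph{density} $\rho$ of the population at her own action. On a continuum of actions, the existence theorems we know for congested Cournot-Nash games concern separable costs
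\[
c(x,y)+f(y,\rho(y))+I[\nu](y),
\]
either in one period \cite{BC16,BC14} or in the presence of a potential \cite{ABJ}. They rely on the fact that $f(y,\rho)$ is the derivative of a convex energy. No such energy is available in general when types differ in their sensitivity to crowding, or when crowding makes motion more expensive. The aim of this paper is an existence theorem which covers these situations and contains that of \cite{BZ}. The results are organized as follows.

In Section 2 we prove the main result, Theorem \ref{thm:main}. It gives equilibria for costs
\[
F\big(x,y,\pi,f_1(y_1,\rho_1(y_1)),\dots,f_N(y_N,\rho_N(y_N))\big),
\]
where $\rho_t$ is the density of the actions at date $t$, each $f_t$ is non-decreasing in the density, and $F$ is strictly increasing in its last $N$ arguments. The $f_t$ may be set-valued, which covers capacity constraints, or zero, which gives back \cite[Theorem 2.1]{BZ}. The cost need only be measurable in $x$, and no growth rate is prescribed. We approximate the game by games with finitely many actions. The difficulty is that the approximate densities may oscillate or concentrate. We show that optimality prevents the congestion \emph{experienced by the players} from oscillating, and that this suffices to pass to the limit.

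In Section 3 we show that two structural hypotheses cannot be dropped. Existence fails in one period if $F$ is merely non-decreasing. It also fails in two periods, for a strictly increasing $F$, if the densities $\rho_t$ are replaced by the density of the whole path. The second failure is caused by non-anticipativity alone.

In Section 4 we return to the quadratic case of \cite{BZ}, and replace its contraction condition, which deteriorates factorially in $N$, by a sharp condition independent of $N$. In Section 5 we apply Theorem \ref{thm:main} to the liquidation model of \cite{BZ}, with or without congestion, and with no smallness condition.

\subsection{Related Literature}

The distributional formulation of large games goes back to Mas-Colell \cite{MC84}. Very general static existence theorems, with measurable dependence on the player and certain discontinuities, are due to Balder \cite{Ba} and to Carmona and Podczeck \cite{CP}. Blanchet and Carlier \cite{BC16} treated local congestion by optimal transport. The closest precedent of our result is their \cite[Theorem 6.2]{BC14}, which allows non-symmetric interactions for one period, compact spaces, separable costs and $f$ of power growth. For continuous $f$ it is a special case of Theorem \ref{thm:main}. Non-potential congestion games with finitely many resources, where densities are continuous functions of $\nu$, are studied by Milchtaich \cite{Mi} and recently by Dupont, Petit and S\'eguret \cite{DPS}.

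The dynamic theory \cite{ABJ,BZ} is built on causal optimal transport \cite{BBLZ,La}. The congestion term in \cite{ABJ} is additive and involves the density of paths. It is not covered by our theorem, and Proposition \ref{prop:path} shows that its non-separable version may have no equilibrium. For first-order mean field games with local couplings there is an existence theory based on monotone operators, see \cite{FGU,GU}. We do not assume monotonicity in that sense, but we use in an essential way that time is discrete.

Our proof borrows several ideas. Approximation by finitely many goods is classical for economies with differentiated commodities, see Mas-Colell \cite{MC75} and Jones \cite{Jo}, where a substitutability hypothesis makes prices equicontinuous. Proposition \ref{prop:lip} is in that spirit. Theorem \ref{thm:main} makes no such hypothesis, and uses instead $\Gamma$-convergence \cite{DM}, stable convergence \cite{JM} and Young measures.

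\medskip
\noindent{\bf Notation.} The spaces $\cX_t,\cY_t$, $1\le t\le N$, are Polish, with products $\cX,\cY$, and $x_{1:t}=(x_1,\dots,x_t)$. We write $\cP(\cZ)$ for the Borel probability measures on $\cZ$ with the weak topology, $T(\mu)$ for a push-forward, and $d$ for a compatible metric. The interval $[0,\infty]$ carries its compact topology. For a vector $q$, the minimum $q\wedge k$ is taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The law $\eta\in\cP(\cX)$ of the types is fixed. Given $\pi\in\cP(\cX\times\cY)$, its marginals on $\cY$ and $\cY_t$ are $\nu$ and $\nu_t$, and similarly for $\pi'$ and $\pi^n$.

\section{Existence by Finite Approximation}

We first describe strategies, congestion and equilibria.

\begin{definition}
The set $\Pi_c(\eta,\cdot)$ of \emph{causal couplings} consists of those $\pi\in\cP(\cX\times\cY)$ with first marginal $\eta$ under which, for each $t$, $y_{1:t}$ and $x$ are conditionally independent given $x_{1:t}$.
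\end{definition}

This set is convex and weakly closed \cite[Lemma 2.2]{BZ}. Causality is preserved if each $y_t$ is replaced by a Borel function of $(x_{1:t},y_{1:t})$.

To allow interaction through moments, fix a continuous $w:\cY\to[1,\infty)$. Let $\Pi^w$ be the set of causal $\pi$ with $\int w\,d\pi<\infty$. We give it the metrizable topology in which $\pi^n\to\pi$ means weak convergence together with $\int w\,d\pi^n\to\int w\,d\pi$. The choice $w=1$ gives the weak topology.

Each $\cY_t$ carries a locally finite Borel measure $m_t$. A Borel function $\rho_t:\cY_t\to[0,\infty]$ is called a \emph{density} of $\nu_t$ if
\begin{equation}\label{eq:density}
m_t=\frac1{1+\rho_t}\,(m_t+\nu_t).
\end{equation}
Thus $\rho_t$ is the Radon-Nikodym derivative of the absolutely continuous part of $\nu_t$, and equals $\infty$ on the singular part.

\begin{definition}
A \emph{congestion law} is a closed set $\Gamma_t\subset\cY_t\times[0,\infty]^2$ whose sections $\Gamma_t(y,r)=\{q:(y,r,q)\in\Gamma_t\}$ are non-empty intervals satisfying
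\begin{equation}\label{eq:mono}
\max\Gamma_t(y,r)\le\min\Gamma_t(y,r')\qquad\text{for }r<r'.
\end{equation}
\end{definition}

We think of $q\in\Gamma_t(y,r)$ as the congestion level produced at $y$ by the density $r$. The main example is $\Gamma_t(y,r)=\{f_t(y,r)\}$, with $f_t:\cY_t\times[0,\infty]\to[0,\infty]$ continuous and non-decreasing in $r$. Another is the \emph{capacity constraint}, for which $\Gamma_t(y,r)$ is $\{0\}$, $[0,\infty]$ or $\{\infty\}$ according as $r<1$, $r=1$ or $r>1$.

The cost is a function
\[
F:\cX\times\cY\times\Pi^w\times[0,\infty)^N\to[0,\infty),
\]
and we set $F(x,y,\pi,q)=\infty$ if some $q_t=\infty$. For functions $p_t$ on $\cY_t$ we write $p(y)=(p_1(y_1),\dots,p_N(y_N))$.

\begin{definition}\label{def:eq}
An \emph{equilibrium} consists of $\pi\in\Pi^w$ and Borel functions $p_t:\cY_t\to[0,\infty]$ such that:
\begin{enumerate}[(i)]
\item $J(\pi)<\infty$ and $\pi$ minimizes over $\Pi_c(\eta,\cdot)$ the functional
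\[
J(\pi'):=\int F(x,y,\pi,p(y))\,\pi'(dx,dy);
\]
\item each $\nu_t$ has a density $\rho_t$ with $p_t(y)\in\Gamma_t(y,\rho_t(y))$ for all $y\in\cY_t$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:ae}
In equilibrium $p_t<\infty$ holds $\nu_t$-a.e. Hence $\nu_t\ll m_t$ if $\Gamma_t(y,\infty)=\{\infty\}$ for all $y$. For the capacity constraint we get $\nu_t\le m_t$, and $p_t$ is a toll which vanishes where capacity is not exhausted.

Following \cite[Definition 3.1]{BC14}, one could ignore null sets, asking for (ii) only $(m_t+\nu_t)$-a.e.\ and testing (i) only against $\pi'$ with $\nu_t'\ll m_t+\nu_t$. We call this weaker notion an \emph{a.e.-equilibrium}. We prove existence for the stronger notion and non-existence for the weaker one.
\end{remark}

We need three standard lemmas. The first is the Kakutani-Fan-Glicksberg theorem \cite{Gl}.

\begin{lemma}\label{lem:KFG}
A correspondence from a non-empty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and non-empty convex values, has a fixed point.
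\end{lemma}

The second says that continuity in $x$ is not needed when the law of $x$ is fixed, cf.\ \cite{JM}.

\begin{lemma}\label{lem:stable}
Let $\cZ$ be Polish, let $\gamma_n\to\gamma$ in $\cP(\cX\times\cZ)$, all with first marginal $\eta$, and let $s_n\to s$ in a metric space $S$. Let $g:\cX\times\cZ\times S\to[0,\infty)$ be Borel in the first variable and jointly continuous in the others. Then
\[
\int g(x,z,s)\,d\gamma\le\liminf_n\int g(x,z,s_n)\,d\gamma_n.
\]
If $g\le a(x)$ with $a\in L^1(\eta)$, the integrals on the right converge to the one on the left.
\end{lemma}

\begin{proof}
Replacing $\cZ$ by $\cZ\times\{s,s_1,s_2,\dots\}$ and $\gamma_n$ by $\gamma_n\otimes\delta_{s_n}$, we may drop the parameter. Suppose first that $g\le M$. Given $\e>0$, choose a compact $K\subset\cZ$ such that $\cX\times K$ has mass at least $1-\e$ under $\gamma$ and all $\gamma_n$. The map $x\mapsto g(x,\cdot)\in C(K)$ is Borel, so by Lusin's theorem it is continuous on a compact set $L$ with $\eta(L)\ge1-\e$. Extend $g|_{L\times K}$ to a continuous function with values in $[0,M]$. This changes each integral by at most $2M\e$, so the integrals converge. Both assertions now follow by considering $g\wedge M$ and letting $M\to\infty$.
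\end{proof}

The third is the compactness of Kuratowski convergence.

\begin{lemma}\label{lem:sets}
Let $G^n$ be non-empty finite subsets of a Polish space $\cZ$. After passing to a subsequence, there is a closed set $G$ such that:
\begin{enumerate}[(a)]
\item every limit point of a sequence $z^n\in G^n$ lies in $G$;
\item there are Borel maps $P^n:\cZ\to G^n$ converging to the identity uniformly on compact subsets of $G$;
\item every weak limit point of a sequence of finite measures carried by $G^n$ is carried by $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $d$ bounded. The functions $d(\cdot,G^n)$ are $1$-Lipschitz, so a subsequence converges pointwise and uniformly on compact sets. Let $G$ be the zero set of the limit. Then (a) is clear, and (b) holds for nearest-point maps. Each point outside $G$ has an open neighbourhood which misses $G^n$ for large $n$, so the portmanteau theorem gives (c).
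\end{proof}

Our hypotheses are the following.

\begin{assume}\label{ass}
$ $
\begin{enumerate}[(i)]
\item $F$ is Borel in $x$ and continuous in $(y,\pi,q)$, and $\int\sup_CF(x,\cdot)\,d\eta<\infty$ for every compact $C\subset\cY\times\Pi^w\times[0,\infty)^N$.
\item For each $t$, $F$ is strictly increasing in $q_t$ and tends to $\infty$ as $q_t\to\infty$.
\item There are compact sets $B_t\subset\cY_t$ and finite numbers $r_t,R$ such that $r_t\,m_t(B_t)>1$ and $\min\Gamma_t(y,r_t)\le R$ for all $y\in B_t$.
\item With $B=B_1\times\dots\times B_N$, the set
\[
\cK:=\Big\{\pi\in\Pi^w:\ \int F(x,y,\pi,0)\,d\pi\le\sup_{b\in B}\int F(x,b,\pi,R\mathbf 1)\,d\eta\Big\}
\]
is relatively compact in $\Pi^w$.
\end{enumerate}
\end{assume}

Condition (ii) is pointwise, with no uniformity in the other variables. Condition (iii) says that there is room for the population. It holds if $m_t\neq0$ and $\Gamma_t=\{f_t\}$ with $f_t$ finite at finite densities, and for the capacity constraint it means $m_t(\cY_t)>1$. Condition (iv) is a coercivity requirement, and is automatic if $\cY$ is compact.

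\begin{thm}\label{thm:main}
Let $\Gamma_1,\dots,\Gamma_N$ be congestion laws and let Assumption \ref{ass} hold. Then there is an equilibrium $(\pi,p)$ in which every $p_t$ is lower semicontinuous.
\end{thm}

\begin{proof}
\emph{Step 1} solves games with finitely many actions, and \emph{Step 2} extracts a limit $(\pi,p)$. \emph{Step 3} shows that any strategy in the limit game can be imitated in the finite games. \emph{Step 4} deduces that $\pi$ is optimal and that congestion levels do not oscillate. \emph{Step 5} identifies the densities.

\medskip
\emph{Step 1: Finite games.} Since $\cY_t$ is a countable union of open sets of finite measure, there is a continuous $h_t:\cY_t\to(0,1]$ with $\int h_t\,dm_t<\infty$. Choose finite sets $D^1_t\subset D^2_t\subset\cdots$ meeting $B_t$, whose union is dense in $\cY_t$ and contains a dense subset of $B_t$. There are Borel maps $\xi^n_t:\cY_t\to D^n_t$ which converge pointwise to the identity and send $B_t$ into $B_t$. With $u^n_t$ the uniform probability on $D^n_t$, define $m^n_t$ by
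\[
h_tm^n_t=\xi^n_t(h_tm_t)+\tfrac1nu^n_t.
\]
Then $m^n_t$ charges every point of $D^n_t$, and $h_tm^n_t\to h_tm_t$ weakly. Also $m^n_t(B_t)\ge\int_{B_t}h_t/(h_t\circ\xi^n_t)\,dm_t$. By Fatou's lemma, after discarding finitely many $n$,
\begin{equation}\label{eq:room}
r_t\,m^n_t(B_t)>1.
\end{equation}

Let $\Pi^n$ be the set of causal couplings carried by $\cX\times\prod_tD^n_t$. It is convex, tight and closed, hence weakly compact, and on it the topology of $\Pi^w$ is the weak one. Let $\cQ^n=\prod_t[0,\infty]^{D^n_t}$, identified with a cube through an increasing homeomorphism $[0,\infty]\to[0,1]$. To $(\pi,p)\in\Pi^n\times\cQ^n$ assign the set of $(\pi',p')\in\Pi^n\times\cQ^n$ such that
\[
\pi'\text{ minimizes }\int F(x,y,\pi,p(y)\wedge n)\,d\pi'\text{ over }\Pi^n,\qquad
p'_t(y)\in\Gamma_t\Big(y,\frac{\nu_t(\{y\})}{m^n_t(\{y\})}\Big)\text{ for }y\in D^n_t.
\]
The integral is affine in $\pi'$, and jointly continuous in $(\pi',\pi,p)$ by Lemma \ref{lem:stable} and Assumption \ref{ass}(i). So this correspondence has a closed graph and non-empty convex values. Lemma \ref{lem:KFG} gives a fixed point $(\pi^n,p^n)$. Set
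\[
\rho^n_t(y)=\frac{\nu^n_t(\{y\})}{m^n_t(\{y\})},\qquad v_n=\int F(x,y,\pi^n,p^n(y)\wedge n)\,d\pi^n.
\]

\medskip
\emph{Step 2: Limits.} By \eqref{eq:room} there is $b^n_t\in B_t\cap D^n_t$ with $\rho^n_t(b^n_t)<r_t$. By \eqref{eq:mono}, $p^n_t(b^n_t)\le R$. Comparing $\pi^n$ with the constant strategy $b^n$, we find
\[
\int F(x,y,\pi^n,0)\,d\pi^n\le v_n\le\int F(x,b^n,\pi^n,R\mathbf 1)\,d\eta,
\]
so $\pi^n\in\cK$. Let $\gamma^n$ be the law of $(x,y,p^n(y))$ under $\pi^n$, and let
\[
G^n_t=\{(y,p^n_t(y)):y\in D^n_t\}\subset\cY_t\times[0,\infty].
\]
Along a subsequence, $\pi^n\to\pi$ in $\Pi^w$, $b^n\to b$, $\gamma^n\to\gamma$ in $\cP(\cX\times\cY\times[0,\infty]^N)$, and Lemma \ref{lem:sets} holds for each $t$, with sets $G_t$ and maps $P^n_t$. The $(x,y)$-marginal of $\gamma$ is $\pi$. Define
\[
p_t(y)=\min\{q:(y,q)\in G_t\}.
\]
The set on the right is non-empty, since it contains the limit points of $p^n_t(\xi^n_t(y))$. As $G_t$ is closed and $[0,\infty]$ is compact, $p_t$ is lower semicontinuous. Parts (a) and (c) of Lemma \ref{lem:sets} give
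\begin{equation}\label{eq:above}
p_t(b_t)\le R,\qquad q_t\ge p_t(y_t)\quad\text{for $\gamma$-a.e. }(x,y,q).
\end{equation}
Let $J$ be the functional of Definition \ref{def:eq} for this pair $(\pi,p)$. The constant strategy $b$ shows that $\inf J<\infty$.

\medskip
\emph{Step 3: We prove that $\limsup_nv_n\le\inf J$.} Fix a causal $\pi'$ with $J(\pi')<\infty$, and $\e>0$. In this step we write $F(x,z,\pi)$ for $F(x,y,\pi,q)$, where $z_t=(y_t,q_t)$. Put
\[
G^\circ_t=G_t\cap(\cY_t\times[0,\infty)),\qquad Z_t=(y_t,p_t(y_t)),\qquad z^0_t=(b_t,p_t(b_t)).
\]
Then $z^0_t\in G^\circ_t$, and $Z_t\in G^\circ_t$ holds $\pi'$-a.s.

We choose compact sets $K_t\subset G_t^\circ$ containing $z^0_t$, one date after the other. Given $K_1,\dots,K_{t-1}$, the function
\[
a_t(x)=\sup\{F(x,z,\pi):\ z_s\in K_s\text{ for }s<t,\ z_s=z^0_s\text{ for }s\ge t\}
\]
is $\eta$-integrable by Assumption \ref{ass}(i). The image of the finite measure $a_t\pi'$ under $Z_t$ is inner regular, so we can choose $K_t$ with $\int_{\{Z_t\notin K_t\}}a_t\,d\pi'\le\e/N$.

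Let $\tau$ be the first $t$ with $Z_t\notin K_t$, and $\tau=\infty$ if there is none. Set $\hat Z_t=Z_t$ for $t<\tau$ and $\hat Z_t=z^0_t$ for $t\ge\tau$. Then $\hat Z_t\in K_t$ is a Borel function of $y_{1:t}$. On $\{\tau=t\}$ we have $F(x,\hat Z,\pi)\le a_t(x)$. Since $F\ge0$, it follows that
\begin{equation}\label{eq:stop}
\int F(x,\hat Z,\pi)\,d\pi'\le J(\pi')+\e.
\end{equation}

Now let $Z^n_t=P^n_t(\hat Z_t)\in G^n_t$. Playing at each date $t$ the first component of $Z^n_t$ is a causal strategy in $\Pi^n$, and the second component is the level that $p^n_t$ assigns to this action. By the optimality of $\pi^n$ and the monotonicity of $F$,
\begin{equation}\label{eq:imitate}
v_n\le\int F(x,Z^n,\pi^n)\,d\pi'.
\end{equation}
The sets $P^n_t(K_t)$ are finite and $P^n_t$ tends to the identity uniformly on $K_t$. Hence for large $n_0$ the set $K_t\cup\bigcup_{n\ge n_0}P^n_t(K_t)$ is a compact subset of $\cY_t\times[0,\infty)$. The set consisting of $\pi$ and the $\pi^n$ is compact too. Assumption \ref{ass}(i) therefore allows dominated convergence in \eqref{eq:imitate}, and \eqref{eq:stop} gives $\limsup_nv_n\le J(\pi')+\e$.

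\medskip
\emph{Step 4: Optimality.} For $n\ge k$ we have $v_n\ge\int F(x,y,\pi^n,q\wedge k)\,d\gamma^n$. Apply Lemma \ref{lem:stable}, and then let $k\to\infty$, using Assumption \ref{ass}(ii) and monotone convergence. Together with \eqref{eq:above} and Step 3, this yields
\[
J(\pi)=\int F(x,y,\pi,p(y))\,d\gamma\le\int F(x,y,\pi,q)\,d\gamma\le\liminf_nv_n\le\inf J\le J(\pi).
\]
All these quantities are thus equal and finite, which proves Definition \ref{def:eq}(i). Since $F$ is strictly increasing in each $q_t$, equality in the first inequality forces
\begin{equation}\label{eq:noosc}
q=p(y)\qquad\gamma\text{-a.s.}
\end{equation}

\medskip
\emph{Step 5: Densities.} Fix $t$. From now on $y\in\cY_t$ and $q\in[0,\infty]$. Let
\[
I(y)=\{r\in[0,\infty]:p_t(y)\in\Gamma_t(y,r)\}.
\]
This set is closed, and it is an interval by \eqref{eq:mono}. It is also non-empty: $(y,p_t(y))$ is a limit of points $(y^n,p^n_t(y^n))$, and any limit point of $\rho^n_t(y^n)$ belongs to $I(y)$ because $\Gamma_t$ is closed. We must find a density $\rho_t$ with $\rho_t(y)\in I(y)$ for all $y$.

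Let $\mu^n$ be the image of $h_t(m^n_t+\nu^n_t)$ under $y\mapsto(y,\rho^n_t(y),p^n_t(y))$. The first marginals converge weakly to $h_t(m_t+\nu_t)$, so along a further subsequence $\mu^n$ converges weakly to a measure $\mu(dy,dr,dq)$. It is carried by $\Gamma_t$, and $q\ge p_t(y)$ holds $\mu$-a.e.\ by Lemma \ref{lem:sets}(c).

The function $\alpha(r)=1/(1+r)$ is continuous on $[0,\infty]$. The $y$-marginal of $\alpha(r)\mu^n$ is $h_tm^n_t$. The $(y,q)$-marginal of $(1-\alpha(r))\mu^n$ is $h_t$ times the $(y_t,q_t)$-marginal of $\gamma^n$. Passing to the limit and using \eqref{eq:noosc}, we obtain
\begin{align}
&\text{the $y$-marginal of $\alpha(r)\mu$ is $h_tm_t$},\label{eq:marg}\\
&q=p_t(y)\quad\mu\text{-a.e. on }\{r>0\}.\label{eq:pos}
\end{align}

We claim that $r\in I(y)$ holds $\mu$-a.e. On $\{r>0\}$ this follows from \eqref{eq:pos}. Consider then a point $(y,0,q)\in\Gamma_t$ with $q\ge p_t(y)$, and pick $r'\in I(y)$. If $r'=0$ we are done. Otherwise \eqref{eq:mono} gives $q\le p_t(y)$, so $q=p_t(y)$ and again $0\in I(y)$.

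Disintegrate $\mu=h_t(y)(m_t+\nu_t)(dy)\,\mu_y(dr,dq)$, and define $\rho_t$ by
\[
\alpha(\rho_t(y))=\int\alpha(r)\,\mu_y(dr,dq).
\]
By \eqref{eq:marg}, $\rho_t$ satisfies \eqref{eq:density}. Since $\alpha(I(y))$ is a compact interval, the claim gives $\rho_t(y)\in I(y)$ outside a Borel $(m_t+\nu_t)$-null set. On that set we redefine $\rho_t(y)=\min I(y)$. This function is Borel, because $\min I(y)\le c$ exactly when $(y,p_t(y))$ belongs to the projection of $\Gamma_t\cap\{r\le c\}$ along the compact $r$-axis, which is closed. Definition \ref{def:eq}(ii) now holds.
\end{proof}

Without congestion the theorem reads as follows.

\begin{cor}\label{cor:free}
Let $F(x,y,\pi)\ge0$ satisfy Assumption \ref{ass}(i). Suppose that for some $b\in\cY$ the set of $\pi$ with $\int F(x,y,\pi)\,d\pi\le\int F(x,b,\pi)\,d\eta$ is relatively compact in $\Pi^w$. Then some $\pi\in\Pi^w$ minimizes $\pi'\mapsto\int F(x,y,\pi)\,d\pi'$ over $\Pi_c(\eta,\cdot)$.
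\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} to $F+\sum_tq_t$, with $\Gamma_t\equiv\{0\}$, $m_t=\delta_{b_t}$, $B_t=\{b_t\}$, $r_t=2$ and $R=0$.
\end{proof}

\begin{remark}
In \cite[Assumption 2.1]{BZ}, each $F(\cdot,\cdot,\nu)$ is non-negative, bounded and continuous, it depends continuously on $\nu$ in the supremum norm, and $y\mapsto\inf_{x,\nu}F$ has compact sublevel sets. The last function is bounded, so $\cY$ is compact, and then $F$ is bounded and jointly continuous. Thus Corollary \ref{cor:free} with $w=1$ contains \cite[Theorem 2.1]{BZ}.
\end{remark}

A quantitative form of Assumption \ref{ass}(ii) makes equilibria regular. Condition \eqref{eq:subst} below holds, for instance, if $F$ is $C$-Lipschitz in $y_t$ and $\partial_{q_t}F\ge C/\Lambda$.

\begin{prop}\label{prop:lip}
Let Assumption \ref{ass} hold. Suppose that for some $t$ we have $\Gamma_t(y,r)=\{f(r)\}$ and, with $e_t$ the $t$-th unit vector and $\Lambda>0$,
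\begin{equation}\label{eq:subst}
F(x,y',\pi,q)\le F\big(x,y,\pi,q+\Lambda d(y_t,y_t')e_t\big)
\end{equation}
whenever $y,y'$ differ only at date $t$. Then in every equilibrium $p_t$ agrees $(m_t+\nu_t)$-a.e.\ with a $\Lambda$-Lipschitz function. If moreover $f$ is strictly increasing and $f(\infty)=\infty$, then $\nu_t$ has a finite continuous density.
\end{prop}

\begin{proof}
The function $\bar p=\inf_z\{p_t(z)+\Lambda d(\cdot,z)\}$ is finite and $\Lambda$-Lipschitz, and $f(0)\le\bar p\le p_t$. The graph of $p_t$ is separable, so countably many $z$ suffice in the infimum. Given $z$, let the players with $p_t(y_t)>p_t(z)+\Lambda d(y_t,z)$ switch to $z$ at date $t$ and keep their other actions. This is causal, and strictly lowers their cost by \eqref{eq:subst} and Assumption \ref{ass}(ii). Hence $E=\{\bar p<p_t\}$ is $\nu_t$-null. On $E$ we have $p_t>f(0)$, thus $\rho_t>0$, and so $E$ is $m_t$-null as well. For the last assertion take $f^{-1}\circ\bar p$.
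\end{proof}

\begin{Ex}[Crowd motion]
Let all $\cY_t$ equal a compact subset of a Euclidean space, with positive Lebesgue measure $m_t$. Let $\Gamma_t(y,r)=\{r\}$, and let the starting point $y_0$ be a bounded Borel function of $x_1$. Consider
\[
F=\sum_{t=1}^N\Big(a_t(x)\,|y_t-y_{t-1}|^2(1+q_t)^\beta+c_t(x)\,q_t\Big)+U(x,y,\pi),
\]
where $a_t\ge0$ and $c_t>0$ are $\eta$-integrable, and $U\ge0$ is bounded, Borel in $x$ and continuous in $(y,\pi)$. Theorem \ref{thm:main} gives an equilibrium with $\nu_t\ll m_t$ for every exponent $\beta\ge0$.
\end{Ex}

\section{Non-Existence beyond the Assumptions}

Both counterexamples use a family of densities which is continuous weakly but not strongly. For $u\in[0,1]$ let
\[
g_0=0,\qquad g_\theta(u)=\tfrac12\operatorname{sgn}\sin\big((u-\tfrac12)/\theta\big)\quad(0<\theta\le1).
\]
For $\theta>0$, symmetry shows that $g_\theta$ takes each of the values $\pm\frac12$ on a set of measure $\frac12$. For $\sigma=\pm1$, the map $u\mapsto\int_0^u(1+\sigma g_\theta)$ is a bijection of $[0,1]$ with slopes in $[\frac12,\frac32]$. It is jointly continuous in $(\theta,u)$, also at $\theta=0$ because $|\int_0^ug_\theta|\le2\theta$. Its inverse $T^\sigma_\theta$ is therefore jointly continuous, and pushes Lebesgue measure to $(1+\sigma g_\theta(u))\,du$.

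\subsection{Types indifferent to congestion}

Theorem \ref{thm:main} lets all players ignore congestion, since $f_t$ may be constant. It does not let some ignore it while others care, and this restriction is needed.

\begin{prop}\label{prop:weak}
There is a game with $N=1$, compact $\cX,\cY$ and jointly continuous $F$ which has no a.e.-equilibrium, and which satisfies Assumption \ref{ass} except that $F$ is only non-decreasing in $q$.
\end{prop}

\begin{proof}
Let $\cX=\cY=[0,1]\cup\{2\}$, $\eta=\frac9{10}\mathrm{Leb}+\frac1{10}\delta_2$, $m=\mathrm{Leb}+\delta_2$ and $\Gamma(y,r)=\{r\wedge1\}$. With $\theta=\nu(\{2\})$, set
\[
F=\begin{cases}|y-T^{+1}_\theta(x)|+(q-1)^+,&x\in[0,1],\\ q+\frac34\,1_{\{y=2\}},&x=2.\end{cases}
\]
Suppose there is an a.e.-equilibrium. As $p\le1$, the types $x\in[0,1]$ can reach cost zero with the admissible strategy $y=T^{+1}_\theta(x)$, so they use it. They contribute the density $\frac9{10}(1+g_\theta)$ on $[0,1]$.

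If $\theta=0$, the players of type $2$ act in $[0,1]$ and pay at least $\frac9{10}$. They would pay $\frac34$ at $y=2$, a contradiction.

If $\theta>0$, a positive mass of players of type $2$ chooses $y=2$ and pays at least $\frac34$. The set $E=\{g_\theta=-\frac12\}$ has $m(E)=\frac12$ and $\nu(E)\le\frac9{40}+\frac1{10}$. Choosing a uniform point of $E$ would cost these players at most $2\nu(E)\le\frac{13}{20}<\frac34$, again a contradiction.
\end{proof}

Adding $\e q$ to this cost restores existence for every $\e>0$, by Theorem \ref{thm:main}.

\subsection{Congestion of paths}

Now let $m$ be a finite measure on $\cY$, and let $\rho$ be a density of $\nu$ with respect to $m$, as in \cite[Example 3.2]{ABJ}. Consider a cost $F(x,y,\pi,\rho(y))$ with a scalar last argument. An a.e.-equilibrium is then a causal $\pi$ of finite cost which is optimal among the causal $\pi'$ with $\nu'\ll m+\nu$.

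\begin{prop}\label{prop:path}
There is such a game with $N=2$ and compact $\cX,\cY$ which has no a.e.-equilibrium, although $F$ is jointly continuous and its slopes in $q$ lie in $[\frac43,8]$.
\end{prop}

\begin{proof}
Let $x_1=(s,\sigma)$ be uniform on $[0,1]\times\{\pm1\}$. Given $x_1$, let $x_2\in\{\pm1\}$ have probability $\kappa(x)=\frac12+\frac14\sigma x_2$. The actions are $y_1\in[0,1]$ and $y_2=(\ell,j)\in\{\pm1\}\times\{0,1\}$, and $m$ is the product of Lebesgue and counting measure. Put
\[
\phi_0(q)=q+(q-\tfrac12)^+,\qquad\phi_1(q)=\tfrac12+2q,\qquad\theta=\big(\tfrac1{16}-\nu(j=1)\big)^+,
\]
\[
F=|y_1-T^\sigma_\theta(s)|+13\cdot1_{\{\ell\ne x_2\}}+\frac{\phi_j(q)}{\kappa(x)}.
\]
Suppose $\pi$ is an a.e.-equilibrium. Its cost is finite, so $\nu=\rho\,m$.

\medskip
\emph{Step 1: We have $\ell=x_2$ a.s.} Any change of $y_2$ alone is admissible. So $y_2$ a.s.\ minimizes the cost given $(x,y_1)$; call the minimum $U(x,y_1)$. Drawing $y_1$ uniformly and then playing $(x_2,0)$ costs, conditionally on $x_1$, at most $1+2\int\rho\,dm=3$. Players may switch to this strategy on any event determined by $(x_1,y_1)$. By causality it follows that $\sum_{x_2}\kappa(x)U(x,y_1)\le3$ a.s. As $\kappa\ge\frac14$, we get $U\le12$, whence $\ell=x_2$.

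\medskip
\emph{Step 2: The choice of $j$.} For given $(y_1,\ell)$ write $\rho^j=\rho(y_1,\ell,j)$ and $a(y_1,\ell)=\rho^0+\rho^1$. For a.e.\ $(y_1,\ell)$, we can have $\rho^j>0$ only if $j$ minimizes $\phi_j(\rho^j)$. If $\rho^1=0$, this gives $\rho^0\le\frac12$. If $\rho^1>0$, it gives $\rho^0>\frac12$ and $2\rho^0-\frac12=\frac12+2\rho^1$. In both cases
\begin{equation}\label{eq:split}
\min_j\phi_j(\rho^j)=a,\qquad\rho^1=\tfrac12(a-\tfrac12)^+.
\end{equation}

\medskip
\emph{Step 3: The choice of $y_1$.} The density of $\nu_1$ is $\bar\rho=a(\cdot,1)+a(\cdot,-1)$. Consider a causal strategy in which $y_1$ has an absolutely continuous law, $\ell=x_2$, and $j$ is chosen optimally. Averaging over $x_2$ cancels the factor $1/\kappa$, so by \eqref{eq:split} its cost is
\[
\E\big[\,|y_1-T^\sigma_\theta(s)|+\bar\rho(y_1)\big].
\]
Under $\pi$ the second term has expectation $\int\bar\rho^2\ge1$. The choice $y_1=T^\sigma_\theta(s)$ has uniform law, so its total cost is $1$. Therefore $y_1=T^\sigma_\theta(s)$ holds $\pi$-a.s., and
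\[
a(y_1,\ell)=\frac12\sum_{\sigma=\pm1}\big(1+\sigma g_\theta(y_1)\big)\Big(\frac12+\frac{\sigma\ell}4\Big)=\frac12+\frac{\ell\,g_\theta(y_1)}4.
\]
By \eqref{eq:split}, $\nu(j=1)=\frac18\int_0^1|g_\theta|$. This equals $\frac1{16}$ if $\theta>0$ and $0$ if $\theta=0$. Each case contradicts the definition of $\theta$.
\end{proof}

\begin{remark}
If $x_2$ were revealed at the first date, this would be a one-period game with action space $\cY$, and Theorem \ref{thm:main} would give an equilibrium. What breaks down under non-anticipativity is Step 3 of the proof of that theorem. Moving to a nearby uncongested action is a causal operation, whereas moving to a nearby uncongested path may require knowledge of the future.
\end{remark}

\section{Fixed Point Iterations for an Arbitrary Horizon}

In this section there is no congestion, $\cX_t=\cY_t=\R$, and $\eta$ has a finite second moment. For $\nu$ with finite first moment let
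\[
F(x,y,\nu)=\tfrac12|x-y|^2+V[\nu](y).
\]
The contraction criterion \cite[Proposition 3.4]{BZ} asks for Hessian bounds $0\le\lambda\le\nabla^2V[\nu]\le\kappa$ with $\kappa+\lambda\ge(2N-1)!!\,(\kappa-\lambda)$, and for a further inequality which implies $L<1+\lambda$, with $L$ as below. The condition $L<1+\lambda$ alone is enough. To see this we run the static convexity argument of \cite[Theorem 5.1]{BC14} in the space of adapted maps, instead of arguing backwards in time. Here $\cW_1$ is the $1$-Wasserstein distance.

\begin{prop}\label{prop:contr}
Suppose that each $V[\nu]$ is $C^1$, that $V[\nu]-\frac\lambda2|\cdot|^2$ is convex for a constant $\lambda\ge0$, and that $|\nabla V[\nu]-\nabla V[\nu']|\le L\,\cW_1(\nu,\nu')$. Then the best response to $\nu$ is unique and given by an adapted map $T_\nu$, and
\[
\cW_1\big(T_\nu(\eta),T_{\nu'}(\eta)\big)\le\|T_\nu-T_{\nu'}\|_{L^2(\eta)}\le\frac L{1+\lambda}\,\cW_1(\nu,\nu').
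\]
If $L<1+\lambda$, there is a unique equilibrium and best-response iterations converge to it. If $L=1+\lambda$, there may be no equilibrium.
\end{prop}

\begin{proof}
Since $V[\nu]$ has an affine minorant, $y$ is square integrable under any causal $\pi$ of finite cost. By causality $T(x)=\E^\pi[y\,|\,x]$ is adapted, and by Jensen's inequality it is strictly cheaper than $\pi$ unless $y=T(x)$ a.s. On the Hilbert space of adapted maps in $L^2(\eta)$, the functional $J_\nu(T)=\int F(x,T(x),\nu)\,d\eta$ is proper, lower semicontinuous and $(1+\lambda)$-strongly convex. So it has a unique minimizer $T_\nu$, and
\[
J_\nu(T_{\nu'})\ge J_\nu(T_\nu)+\tfrac{1+\lambda}2\|T_\nu-T_{\nu'}\|^2.
\]
The function $U=V[\nu]-V[\nu']$ is Lipschitz with constant $L\,\cW_1(\nu,\nu')$, so in particular all terms are finite. Adding the same inequality with $\nu,\nu'$ exchanged gives
\[
(1+\lambda)\|T_\nu-T_{\nu'}\|^2\le\int\big(U(T_{\nu'})-U(T_\nu)\big)\,d\eta\le L\,\cW_1(\nu,\nu')\,\|T_\nu-T_{\nu'}\|.
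\]
This proves the estimate, and Banach's theorem applies when $L<1+\lambda$.

Finally, let $\eta$ be centred, let $\bar y$ be the mean of $\nu$, and take $V[\nu](y)=\frac\lambda2|y|^2-(1+\lambda)\,y\cdot(\bar y+\mathbf 1)$. Then $L=1+\lambda$ and $T_\nu(\eta)$ has mean $\bar y+\mathbf 1$, so there is no fixed point.
\end{proof}

\section{Application to Liquidation with Price Impact and Crowding}

In the model of \cite[Section 4]{BZ}, a trader holding $Q_0$ shares sells $y_t\in\R$ of them at date $t$, at the price
\[
S_t(x,\pi)=S_0+x_t-\sum_{k\le t}\bar y_k,\qquad\bar y_k=\int y_k\,d\pi.
\]
With $S=(S_1,\dots,S_N)$, her cost is
\[
F_0(x,y,\pi)=A\Big(Q_0-\sum_ty_t\Big)^2+K|y|^2-y\cdot S(x,\pi).
\]
This cost is unbounded, so \cite[Theorem 2.1]{BZ} does not apply, and \cite[Corollary 4.1]{BZ} needs $K$ to be large in terms of $A$ and $N$. We remove this restriction. We also let orders of similar size compete for the same counterparties, at a cost which depends on the type:
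\[
F_1(x,y,\pi,q)=F_0(x,y,\pi)+\sum_tc_t(x)(1+y_t^2)\,q_t,\qquad0<c_t\in L^1(\eta).
\]
Here $m_t$ is Lebesgue measure and $w(y)=1+|y|$. The original model is the case $\Gamma_t\equiv\{0\}$.

\begin{cor}
Let $\eta$ have a finite second moment and let the congestion laws satisfy Assumption \ref{ass}(iii). For all $N\ge1$, $K>0$ and $A\ge0$, the game with cost $F_1$ has an equilibrium. If $\Gamma_t\equiv\{0\}$ for all $t$, it is unique and given by an adapted map.
\end{cor}

\begin{proof}
The term $|S|^2/(4K)$ is $\eta$-integrable and does not depend on the action of the player. So we may work with $F=F_1+|S|^2/(4K)\ge0$, which satisfies Assumption \ref{ass}(i) and (ii). We shall use the identity
\begin{equation}\label{eq:quad}
\sum_{k\le t}v_kv_t=\tfrac12|v|^2+\tfrac12\Big(\sum_tv_t\Big)^2,\qquad v\in\R^N,
\end{equation}
where the sum on the left is over all pairs $k\le t$.

Let $\pi\in\cK$. Then $\int F(x,y,\pi,0)\,d\pi<\infty$, so $M=\|y\|_{L^2(\pi)}$ is finite. By \eqref{eq:quad} with $v=\bar y$, price impact contributes a non-negative amount to $\int F_0\,d\pi$. Since $|\bar y|\le M$, the inequality defining $\cK$ gives
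\[
KM^2-CM\le\int F_0\,d\pi\le\sup_{b\in B}\int F_1(x,b,\pi,R\mathbf 1)\,d\eta\le C(1+M),
\]
with $C$ independent of $\pi$. Thus $M$ is bounded on $\cK$. Hence $\cK$ is tight and $w$ is uniformly integrable over it, which gives Assumption \ref{ass}(iv). Theorem \ref{thm:main} applies.

Now let $\Gamma_t\equiv\{0\}$, let $\pi,\pi'$ be equilibria, and put $v=\bar y-\bar y'$. As in the Lasry-Lions uniqueness argument, adding the two optimality inequalities gives $\sum_{k\le t}v_kv_t\le0$. So $v=0$ by \eqref{eq:quad}, and $\pi,\pi'$ are best responses for the same cost, which is strictly convex in $y$. Then $\frac12(\pi+\pi')$ is a best response too. By the Jensen argument in Proposition \ref{prop:contr}, it is carried by the graph of an adapted map. Hence $\pi=\pi'$.
\end{proof}

\end{document}
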